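\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}

\title{Damped Hot-SVD: A Product-Form Error Bound for Low-Rank Approximation of Tubal Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated and sequentially truncated Hot-SVD approximate a tubal tensor of order $N$ with relative squared error at most $N\varepsilon$, where $\varepsilon$ is the relative squared error of a best approximation with the same core size. This paper improves the bound to $1-(1-\varepsilon)^{N+\tau}$, for any prescribed $\tau\in(0,1]$ and any invertible transform with orthogonal rows. The approximation is computed by a deterministic algorithm that damps the singular values before truncating them. It keeps the core size, and its cost is logarithmic in $1/\tau$. For a computable choice of $\tau$, the new bound is strictly below $N\varepsilon$ whenever $\varepsilon>0$, although their ratio tends to one as $\varepsilon\to0$. It stays nontrivial for $\varepsilon\ge1/N$, where the earlier bound says nothing. For $N\ge3$ we prove two limits on further improvement. The curve $1-(1-\varepsilon)^N$ cannot be beaten by methods that see only subexponentially many slightly perturbed Gram matrices of unfoldings. No polynomial-time algorithm can lower the exponent $N$ if the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The results include ordinary Tucker approximation.
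\end{abstract}

\section{Introduction}

Low-rank decompositions are a basic tool for compressing multiway data. Best low-rank approximations of tensors are in general hard to compute, so one relies on algorithms built from matrix SVDs and on bounds comparing their output with the optimum. For the Tucker format, the standard algorithms are the truncated HOSVD \cite{DDV} and the sequentially truncated HOSVD \cite{VVM}.

The t-product \cite{KM} and the more general tensor-tensor product \cite{KKA} regard one mode of a tensor as part of the scalars. In this setting Wang and Yang \cite{WY} established the Hot-SVD, a tubal version of HOSVD. They proved that its truncated and sequentially truncated forms, tr-Hot-SVD and seq-tr-Hot-SVD, are within a factor $\sqrt N$ of optimal for tubal tensors of order $N$, when the transform is a multiple of a unitary matrix. Hoyos and Kileel \cite{HK} extended this bound to transforms with orthogonal rows. Already for ordinary tensors, Fahrbach and Ghadiri \cite{FG} showed that the factor is tight for the truncated HOSVD and, when $N\ge3$, for the sequentially truncated HOSVD and the higher-order orthogonal iteration (HOOI) \cite{DDV2}. Whether a polynomial-time algorithm can do better is asked in \cite[Sect.~6.1]{Simons}.

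Call the squared Frobenius norm the \emph{energy}, and suppose that a best approximation retains the fraction $\eta=1-\varepsilon$ of it. The $\sqrt N$ bound guarantees the fraction $1-N\varepsilon$. It adds up the losses of the $N$ modes, and it is empty once $\varepsilon\ge1/N$. This reflects the behavior of the algorithms: for $N\ge3$, both can lose almost all the energy when $\varepsilon$ is close to $1/N$ (Proposition~\ref{prop:bad}).

In this paper we show that the retained fractions can be made to multiply. For every invertible transform with orthogonal rows and every $\tau\in(0,1]$, a new algorithm, the \emph{damped Hot-SVD}, retains at least $\eta^{N+\tau}$ with the prescribed core size. Consequently its output $\widehat\cA$ and a best approximation $\cA^*$ satisfy
\[
\|\cA-\widehat\cA\|\le\sqrt{1+\eta+\dots+\eta^{N-1}+\tau}\;\|\cA-\cA^*\| .
\]
With a suitable $\tau$, the factor is strictly less than $\sqrt N$ on every input with $\varepsilon>0$. At $\varepsilon=1/N$, for large $N$, the guaranteed fraction rises from $0$ to about $1/e$. The factor tends to $\sqrt N$ as $\varepsilon\to0$, so we do not claim a smaller constant that is uniform in $\varepsilon$.

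The key step replaces the projector onto the leading singular vectors by a fractional one. It is the solution of a small quadratic program, and it does not decrease the share of the energy that the unknown optimal subspaces capture in the remaining modes. A second pass turns the fractional projectors into true ones without loss.

We then show, for $N\ge3$, that the bound is sharp in two senses. For each rational $\eta\in(0,1)$, the value $\eta^N$ is the limit of what can be guaranteed from subexponentially many perturbed Gram matrices. Moreover, under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees $c\eta^\theta$ for constants $c>0$ and $\theta<N$.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:damp} introduces the damping matrix and proves its main property. The algorithm and its error bound are in Section~\ref{sec:main}, and the sharpness results are in Section~\ref{sec:sharp}. Section~\ref{sec:comp} counts operations, Section~\ref{sec:num} works out an example, and Section~\ref{sec:con} concludes.

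\section{Preliminaries}\label{sec:pre}

Throughout, $N\ge2$, and $\|\cdot\|$ is the Frobenius norm. The spectral and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_{\tr}$. A projector is always an orthogonal projector.

A tubal tensor $\cA\in\C_p^{I_1\times\dots\times I_N}$ is an array with entries in $\C^p$. Fix an invertible matrix $L\in\C^{p\times p}$. Let $\cA^{[k]}\in\C^{I_1\times\dots\times I_N}$ consist of the $k$-th components of the entries after $L$ has been applied to them. We call it the $k$-th \emph{transformed slice}.

\begin{definition}[\cite{KKA,WY}]
The tensor-tensor product, the Hermitian transpose and the $n$-mode product are given, for $k=1,\dots,p$, by
\[
(\cU*\mathcal V)^{[k]}=\cU^{[k]}\mathcal V^{[k]},\qquad
(\cU^H)^{[k]}=(\cU^{[k]})^H,\qquad
(\cA*_n\cU)^{[k]}=\cA^{[k]}\times_n\cU^{[k]} .
\]
A tubal matrix $\cU$ is partially unitary if every $\cU^{[k]}$ has orthonormal columns.
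\end{definition}

We assume that $L$ has orthogonal rows, that is, $L=DW$ with $D$ invertible diagonal and $W$ unitary. This includes the discrete Fourier transform, all transforms $cW$, and ordinary tensors ($p=1$). Then
\begin{equation}\label{eq:parseval}
\|\cA\|^2=\sum_{k=1}^p|D_{kk}|^{-2}\|\cA^{[k]}\|^2 .
\end{equation}

Fix a core size $(r_1,\dots,r_N)$ with $1\le r_n\le I_n$. For $\cA\neq0$, let $\cA^*$ be a closest tensor of the form $\cS*_1\cU_1\cdots*_N\cU_N$, with $\cS\in\C_p^{r_1\times\dots\times r_N}$ and partially unitary $\cU_n\in\C_p^{I_n\times r_n}$. Put
\[
\varepsilon=\|\cA-\cA^*\|^2/\|\cA\|^2 .
\]

For an ordinary tensor $\cB\ne0$ and Hermitian matrices $0\preceq X_n\preceq\Id$, define
\[
F_\cB(X_1,\dots,X_N)=\|\cB\times_1X_1^{1/2}\cdots\times_NX_N^{1/2}\|^2 .
\]
This is the quadratic form of the Kronecker product of the $X_n$, evaluated at $\cB$. In particular,
\begin{equation}\label{eq:gram}
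F_\cB(X_1,\dots,X_N)=\tr(X_nG_n),\qquad G_n=C_nC_n^H,
\end{equation}
where $C_n$ is the mode-$n$ unfolding of $\cB$ multiplied by $X_m^{1/2}$ in every mode $m\ne n$. We call $G_n$ a \emph{Gram matrix} of $\cB$. It depends on the $X_m$ with $m\neq n$.

Factors $U_n$ with orthonormal columns, or their projectors $P_n=U_nU_n^H$, are said to \emph{retain} the fraction $F_\cB(P_1,\dots,P_N)/\|\cB\|^2$. With the optimal core $\cB\times_1U_1^H\cdots\times_NU_N^H$, the relative squared error is one minus this fraction. Let $\eta(\cB)>0$ be the largest fraction retained by projectors of ranks $r_1,\dots,r_N$.

By \eqref{eq:parseval}, the approximation problem separates over the transformed slices. Hence
\begin{equation}\label{eq:split}
1-\varepsilon=\sum_k\omega_k\,\eta(\cA^{[k]}),\qquad
\omega_k=\frac{|D_{kk}|^{-2}\|\cA^{[k]}\|^2}{\|\cA\|^2},\qquad\sum_k\omega_k=1,
\end{equation}
where zero slices are omitted.

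We also recall the two earlier algorithms. On each transformed slice, tr-Hot-SVD takes for $U_n$ the $r_n$ leading left singular vectors of the mode-$n$ unfolding. Seq-tr-Hot-SVD does the same for $n=1,\dots,N$ in turn, but first multiplies the slice by $U_1^H,\dots,U_{n-1}^H$ in the preceding modes.

\section{The Damping Matrix}\label{sec:damp}

We first treat a single unfolding.

\begin{definition}\label{def:damp}
Let $C=\sum_{i=1}^s\sqrt{\lambda_i}\,u_iv_i^H$ be a compact SVD of a nonzero matrix, with $\lambda_1\ge\dots\ge\lambda_s>0$. For an integer $r\ge1$ and a target $h\in(0,1]$, put
\[
\cK=\Bigl\{x\in[0,1]^s:\ \sum_ix_i\le r,\quad\sum_i\lambda_ix_i=h\|C\|^2\Bigr\}.
\]
If $\cK\ne\emptyset$, let $x$ be the unique minimizer of $\sum_i\lambda_ix_i^2$ over $\cK$. The \emph{damping matrix} of $(C,r,h)$ is $X=\sum_ix_iu_iu_i^H$. If $\cK=\emptyset$, we say that it does not exist.
\end{definition}

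The damping matrix can be computed from $CC^H$ alone. By construction,
\begin{equation}\label{eq:basic}
0\preceq X\preceq\Id,\qquad\tr X\le r,\qquad\|X^{1/2}C\|^2=h\|C\|^2 .
\end{equation}

The error bound rests on the next proposition. In its application, $P$ is the optimal projector of the current mode and $Q$ combines the optimal projectors of the later modes. Neither is known to the algorithm.

\begin{proposition}\label{prop:damp}
Let $P$ be a projector of rank at most $r$, and let $Q$ be a projector of any rank. Suppose that $\|PCQ\|^2\ge\eta\|C\|^2$ for some $\eta\ge h$. Then the damping matrix $X$ of $(C,r,h)$ exists, and
\[
\|X^{1/2}CQ\|^2\ge\eta\,\|X^{1/2}C\|^2 .
\]
\end{proposition}

\begin{proof}
Let $R$ be the projector onto the range of $(PCQ)^H$. It has rank at most $r$, and $QR=R$. Therefore
\[
\|CR\|\ge\|PCR\|=\|PCQR\|=\|PCQ\| .
\]
Put $\pi_i=\|Rv_i\|^2$. Since the $v_i$ are orthonormal,
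\[
0\le\pi_i\le1,\qquad\sum_i\pi_i\le r,\qquad\sum_i\lambda_i\pi_i=\|CR\|^2=\eta'\|C\|^2
\]
for some $\eta'\ge\eta\ge h$. Thus $y=(h/\eta')\pi$ belongs to $\cK$, and $X$ exists.

Since $x$ minimizes $\sum_i\lambda_ix_i^2$ over the convex set $\cK$, we have $\sum_i\lambda_ix_i(y_i-x_i)\ge0$. Together with the Cauchy--Schwarz inequality, this gives
\[
\frac h{\eta'}\sum_i\lambda_ix_i\pi_i\ge\sum_i\lambda_ix_i^2\ge\frac{(\sum_i\lambda_ix_i)^2}{\sum_i\lambda_i}=h^2\|C\|^2 .
\]
Using $QR=R$ once more,
\[
\|X^{1/2}CQ\|^2\ge\|X^{1/2}CR\|^2=\sum_i\lambda_ix_i\pi_i\ge\eta'h\|C\|^2\ge\eta\|X^{1/2}C\|^2 .\qedhere
\]
\end{proof}

\section{Damped Hot-SVD of Tubal Tensors}\label{sec:main}

For comparison, we begin with the known bound.

\begin{theorem}[{\cite[Theorems 5.1 and 5.2]{WY} for $L=cW$; \cite[Theorem 5.3]{HK} for $L=DW$}]\label{thm:old}
The output $\widehat\cA$ of tr-Hot-SVD or seq-tr-Hot-SVD satisfies
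\[
\|\cA-\widehat\cA\|^2\le N\|\cA-\cA^*\|^2=N\varepsilon\|\cA\|^2 .
\]
\end{theorem}

Algorithm~\ref{alg:sweep} acts on one ordinary tensor with a given target $h$. It damps the modes in forward order and then truncates them in backward order. Algorithm~\ref{alg:main} finds a good target for each transformed slice by bisection. We write $I=I_1\cdots I_N$ and
\begin{equation}\label{eq:ell}
\ell=\Bigl\lceil\log_2\frac{2N(1+\ln I)}{\tau}\Bigr\rceil .
\end{equation}
When an unfolding has rank less than $r_n$, its left singular vectors are completed arbitrarily to $r_n$ orthonormal vectors.

\begin{algorithm}[ht]
\caption{Sweep$(\cB,h)$}\label{alg:sweep}
\begin{algorithmic}
\STATE $\cB_0\leftarrow\cB$
\FOR{$n=1,\dots,N$}
\STATE $X_n\leftarrow$ the damping matrix of $((\cB_{n-1})_{(n)},r_n,h)$; \textbf{fail} if it does not exist
\STATE $\cB_n\leftarrow\cB_{n-1}\times_nX_n^{1/2}$
\ENDFOR
\FOR{$n=N,\dots,1$}
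\STATE $U_n\leftarrow$ $r_n$ leading left singular vectors of $(\cB_{n-1}\times_{n+1}U_{n+1}^H\cdots\times_NU_N^H)_{(n)}$
\ENDFOR
\RETURN $U_1,\dots,U_N$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Damped-Hot-SVD$(\cA,r_1,\dots,r_N,\tau)$}\label{alg:main}
\begin{algorithmic}
\FOR{each nonzero transformed slice $\cB=\cA^{[k]}$}
\STATE record the factors from sequential truncation of $\cB$; let $\nu$ be the fraction they retain
\STATE $u\leftarrow0$, \quad $v\leftarrow-(\ln\nu)/N$
\FOR{$j=1,\dots,\ell$}
\STATE $z\leftarrow(u+v)/2$; run Sweep$(\cB,e^{-z})$
\STATE if it fails, set $u\leftarrow z$; otherwise set $v\leftarrow z$ and record its factors
\ENDFOR
\STATE $(\cU_1^{[k]},\dots,\cU_N^{[k]})\leftarrow$ the recorded factors that retain the most
\ENDFOR
\STATE choose arbitrary factors with orthonormal columns on the zero slices
\STATE $\cS\leftarrow\cA*_1\cU_1^H\cdots*_N\cU_N^H$
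\RETURN $\cS,\cU_1,\dots,\cU_N$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sweep}
Let $\cB\ne0$ and $0<h\le1$.

{\rm(i)} If $h\le\eta(\cB)$, then Sweep$(\cB,h)$ does not fail.

{\rm(ii)} If Sweep$(\cB,h)$ does not fail, then its factors retain at least $h^N$.
\end{proposition}

\begin{proof}
(i) Let $\eta=\eta(\cB)$, attained by projectors $P_1^*,\dots,P_N^*$. We show by induction on $n$ that $\cB_n$ is defined and nonzero, and that
\begin{equation}\label{eq:inv}
\|\cB_n\times_{n+1}P_{n+1}^*\cdots\times_NP_N^*\|^2\ge\eta\|\cB_n\|^2 .
\end{equation}
This is clear for $n=0$. Assume it for $n-1$, and put $C=(\cB_{n-1})_{(n)}$. Applying $P_{n+1}^*,\dots,P_N^*$ multiplies $C$ on the right by a Kronecker product $Q$ of transposed projectors and identities. This $Q$ is a projector. The induction hypothesis reads $\|P_n^*CQ\|^2\ge\eta\|C\|^2$. By Proposition~\ref{prop:damp}, $X_n$ exists and \eqref{eq:inv} holds for $n$. By \eqref{eq:basic}, $\cB_n\neq0$.

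(ii) By \eqref{eq:basic}, $F_\cB(X_1,\dots,X_N)=\|\cB_N\|^2=h^N\|\cB\|^2$. Put $P_m=U_mU_m^H$, and let $G_n$ be the Gram matrix \eqref{eq:gram} formed with $X_1,\dots,X_{n-1},P_{n+1},\dots,P_N$. The columns of $U_n$ are leading eigenvectors of $G_n$. Since $G_n\succeq0$, $0\preceq X_n\preceq\Id$ and $\tr X_n\le r_n$, Ky Fan's maximum principle gives $\tr(P_nG_n)\ge\tr(X_nG_n)$. Thus replacing $X_N,\dots,X_1$ successively by $P_N,\dots,P_1$ never decreases $F_\cB$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Error bound for damped Hot-SVD]\label{thm:main}
Let $L=DW$ with $D$ invertible diagonal and $W$ unitary. Let $0\neq\cA\in\C_p^{I_1\times\dots\times I_N}$, $1\le r_n\le I_n$ and $\tau\in(0,1]$. Then the approximation $\widehat\cA=\cS*_1\cU_1\cdots*_N\cU_N$ computed by Algorithm~\ref{alg:main} has core size $(r_1,\dots,r_N)$ and satisfies
\begin{equation}\label{eq:main}
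\|\cA-\widehat\cA\|^2\le\bigl(1-(1-\varepsilon)^{N+\tau}\bigr)\|\cA\|^2
\le\Bigl(\sum_{j=0}^{N-1}(1-\varepsilon)^j+\tau\Bigr)\|\cA-\cA^*\|^2 .
\end{equation}
Its error is also at most that of the seq-tr-Hot-SVD from which it starts.
\end{theorem}

\begin{proof}
Consider a nonzero transformed slice $\cB$, and put $\eta=\eta(\cB)$. Each step of sequential truncation keeps at least the fraction $r_n/I_n$ of the current energy, so $\nu\ge1/I$.

The bisection maintains two properties: $u\le-\ln\eta$, and some recorded factors retain at least $e^{-Nv}$. Both hold initially. They are preserved by parts (i) and (ii) of Proposition~\ref{prop:sweep}, respectively. At the end $v-u=-2^{-\ell}(\ln\nu)/N$, so the chosen factors retain at least
\begin{equation}\label{eq:bisect}
e^{-Nv}=e^{-Nu}\nu^{2^{-\ell}}\ge\eta^N\nu^{2^{-\ell}} .
\end{equation}

Next we show that $\nu\ge\eta^{2N(1+\ln I)}$. Put $\delta=1-\eta$, so that $\eta\le e^{-\delta}$. If $\delta\le1/(2N)$, then Theorem~\ref{thm:old} with $p=1$ gives
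\[
\nu\ge1-N\delta\ge e^{-2N\delta}\ge\eta^{2N}.
\]
If $\delta>1/(2N)$, then $\eta^{2N\ln I}\le1/I\le\nu$. The claim follows in both cases. By \eqref{eq:ell} and \eqref{eq:bisect}, the chosen factors retain at least $\eta^{N+\tau}$.

Summing over the slices, and using \eqref{eq:parseval}, Jensen's inequality and \eqref{eq:split}, we obtain
\[
1-\frac{\|\cA-\widehat\cA\|^2}{\|\cA\|^2}\ge\sum_k\omega_k\,\eta(\cA^{[k]})^{N+\tau}\ge(1-\varepsilon)^{N+\tau}.
\]
This is the first inequality in \eqref{eq:main}. The second follows from $1-(1-\varepsilon)^N=\varepsilon\sum_{j=0}^{N-1}(1-\varepsilon)^j$ and
\[
(1-\varepsilon)^N\bigl(1-(1-\varepsilon)^\tau\bigr)\le\tau(1-\varepsilon)\ln\frac1{1-\varepsilon}\le\tau\varepsilon .
\]
The last assertion holds because the sequentially truncated factors are among those recorded on every slice.
\end{proof}

The parameter $\tau$ can be chosen from the data so that the improvement is strict.

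\begin{corollary}\label{cor:strict}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon_0$ be the relative squared error of seq-tr-Hot-SVD. Suppose that $\varepsilon_0>0$, which is equivalent to $\varepsilon>0$, and take $\tau=\varepsilon_0/(2N)$. Then
\[
\|\cA-\widehat\cA\|\le\sqrt{N-(N-\tfrac32)\varepsilon}\;\|\cA-\cA^*\|<\sqrt N\,\|\cA-\cA^*\| .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:old} gives $\varepsilon\le\varepsilon_0\le N\varepsilon$, so $\tau\le\varepsilon/2$. In \eqref{eq:main}, bound each of the $N-1$ terms with $j\ge1$ by $1-\varepsilon$.
\end{proof}

\begin{remark}
Suppose that $\cA$ is real and $L$ is the discrete Fourier transform. Treating conjugate slices in conjugate fashion, and real slices in real arithmetic, gives a real core and real factors. For any admissible $L$, the core can be made all-orthogonal without changing $\widehat\cA$, by applying \cite[Theorem 4.2]{WY} to $\cS$ and absorbing the resulting unitary factors.
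\end{remark}

\begin{remark}
Several ingredients have precedents. Processing one mode at a time is due to \cite{VVM}, and shrinking singular values is the basic step of Frequent Directions \cite{Liberty}. Rounding a fractional solution one variable at a time, with a product-type guarantee, is familiar from the MAX SAT algorithm of Goemans and Williamson \cite{GW}. The contribution here is the damping rule of Definition~\ref{def:damp}, the invariant \eqref{eq:inv} that it preserves, and the resulting bound. To our knowledge, \eqref{eq:main} is new also for $p=1$.
\end{remark}

\section{Sharpness of the Error Bound}\label{sec:sharp}

The constructions in this section are ordinary tensors. They carry over to every $p$ and every $L=DW$: place the tensor in one transformed slice and set the other slices to zero.

\subsection{Truncation without damping}

We first show that Theorem~\ref{thm:main} cannot be obtained by a better analysis of the earlier algorithms.

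\begin{proposition}\label{prop:bad}
For integers $N\ge3$ and $M\ge2$, there are a tensor $\cT$ and a core size with $\varepsilon\le(1+1/M)/N$ such that tr-Hot-SVD returns zero, and seq-tr-Hot-SVD, in the order $1,\dots,N$, retains at most $2/M$.
\end{proposition}

\begin{proof}
Put $w=1+1/M$. Each mode $n<N$ has the indices $\circ,a_1,\dots,a_M,b_1,\dots,b_M$. Mode $N$ has the indices $c_{n,i}$ and $d_{i,j}$, where $1\le n<N$ and $1\le i,j\le M$. Let $\cT=\cT_0+\dots+\cT_{N-1}$, with the following nonzero entries.
\begin{itemize}
\item For $1\le n<N$ and each $i$, the tensor $\cT_n$ has the entry $M^{-1/2}$ at the position with $a_i$ in mode $n$, $c_{n,i}$ in mode $N$, and $\circ$ in the other modes.
\item For each $i,j$, the tensor $\cT_0$ has the entry $\sqrt w/M$ at $(b_i,b_j,\dots,b_j,d_{i,j})$.
\end{itemize}
Take $r_n=M+1$ for $n<N$, and $r_N=(N-1)M$. The tensor $\cT-\cT_0$ fits this core size, so $\varepsilon\le w/(N-1+w)\le w/N$.

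Any two nonzero entries differ in at least two indices. Hence the Gram matrices of the unfoldings are diagonal, and they remain so when entries are deleted. In a mode $n<N$, the diagonal entries are $N-2$ at $\circ$, $w/M$ at each $b_i$, and $1/M$ at each $a_i$. In mode $N$ they are $1/M$ at each $c_{n,i}$ and $w/M^2<1/M$ at each $d_{i,j}$. So tr-Hot-SVD discards all the $a_i$ and all the $d_{i,j}$, and returns zero.

At step $n\le N-2$ of seq-tr-Hot-SVD, the diagonal entry at $\circ$ is $N-1-n\ge1$, so that step deletes exactly $\cT_n$. Step $N-1$ keeps the $b_i$ and one direction in the span of the $a_i$. This leaves energy $1/M$ of $\cT_{N-1}$. The last step keeps at most $r_Nw/M^2$ of the energy of $\cT_0$. The total is at most $(1+(N-1)w)/M\le2N/M$, while $\|\cT\|^2\ge N$.
\end{proof}

On these tensors the damped Hot-SVD retains at least $(1-w/N)^{N+\tau}$, which is bounded away from zero uniformly in $M$ and $N$.

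\subsection{Methods based on Gram matrices}

The next proposition produces tensors on which arbitrary subspaces do no better than random coordinate subspaces. It is used in both of the remaining lower bounds.

\begin{proposition}\label{prop:mix}
For $N\ge3$ and $\xi\in(0,1)$ there is a constant $C_0$ with the following property. Let $d$ be a probability distribution on $\{1,\dots,J\}^N$ with $\max d\le\Lambda J^{-N}$, where $J\ge C_0\Lambda$. Let $\cB$ have the entries $\pm\sqrt{d(\mathbf i)}$, with independent uniform signs. Then, with probability at least $0.9$,
\[
\bigl|F_\cB(X_1,\dots,X_N)-\Psi(X_1,\dots,X_N)\bigr|\le\xi\quad\text{for all }0\preceq X_n\preceq\Id,
\]
where $\Psi(X_1,\dots,X_N)=\sum_{\mathbf i}d(\mathbf i)\prod_nX_n(i_n,i_n)$.
\end{proposition}

\begin{proof}
Fix the $X_n$, and let $\sigma$ be the vector of signs. Then $F_\cB=\sigma^TZ\sigma$, where $Z$ is the real part of $\Delta^{1/2}(X_1\otimes\dots\otimes X_N)\Delta^{1/2}$ and $\Delta=\operatorname{diag}(d)$. We have $Z\succeq0$, $\tr Z=\Psi\le1$ and $\|Z\|_2\le\max d$. Hence also $\|Z\|^2\le\max d$. The Hanson--Wright inequality \cite{RV} states that, for an absolute constant $c_0>0$,
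\[
\Pr\bigl(|\sigma^TZ\sigma-\tr Z|>t\bigr)\le2\exp\bigl(-c_0\min\{t^2/\|Z\|^2,\ t/\|Z\|_2\}\bigr).
\]
So a deviation larger than $\xi/2$ has probability at most $2\exp(-c_0\xi^2J^N/(4\Lambda))$.

Both $F_\cB$ and $\Psi$ are $1$-Lipschitz in each $X_n$ for the spectral norm. The set $\{0\preceq X\preceq\Id\}$ lies in the unit ball of a real normed space of dimension $J^2$, so it contains a $\xi/(4N)$-net of size at most $(1+8N/\xi)^{J^2}$. It suffices to have deviation at most $\xi/2$ at all $N$-tuples of net points. Since $J^N/\Lambda\ge C_0J^2$, a union bound gives this for large $C_0$.
\end{proof}

\begin{definition}
A \emph{Gram method with tolerance} $\xi$ accesses an ordinary tensor $\cB$ of norm one only through queries. A query consists of a mode $n$ and matrices $0\preceq X_m\preceq\Id$ for $m\ne n$. A valid answer is any $\widetilde G\succeq0$ with $\|\widetilde G-G_n\|_{\tr}\le\xi$, where $G_n$ is as in \eqref{eq:gram}. The method may be adaptive and randomized, and may use unlimited computation. It outputs projectors of ranks $r_1,\dots,r_N$.
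\end{definition}

The truncated and sequentially truncated HOSVD, HOOI and Algorithm~\ref{alg:sweep} all compute their factors from such Gram matrices. The model and the lower-bound argument follow the pattern of statistical queries \cite{Kearns}.

\begin{theorem}\label{thm:gram}
Let $N\ge3$, and let $\eta\in(0,1)$ be rational.

{\rm(i)} For each $\xi\in(0,1)$ there is $c>0$ such that the following holds for all large $J$ with $\eta J$ an integer. Take $I_n=J$ and $r_n=\eta J$ for all $n$. For every Gram method with tolerance $\xi$ and at most $e^{cJ}$ queries, there are a tensor with $\eta(\cB)\ge\eta$ and valid answers for which the method retains at most $\eta^N+\xi$ with probability at least $0.8$.

{\rm(ii)} Fix $0<h<\eta$. On every tensor with $\eta(\cB)\ge\eta$, Algorithm~\ref{alg:sweep}, run with $2N$ queries of tolerance $\xi$, retains at least $h^N-o(1)$ as $\xi\to0$. The term $o(1)$ is uniform in the tensor, its size and the core size.
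\end{theorem}

\begin{proof}
(i) Choose independent uniformly random sets $S_n\subset\{1,\dots,J\}$ of size $\eta J$. Let $d$ spread mass $\eta$ uniformly over $S_1\times\dots\times S_N$, and mass $1-\eta$ uniformly over $S_1^c\times\dots\times S_N^c$. Form $\cB$ as in Proposition~\ref{prop:mix}, with accuracy $\xi/8$ and $\Lambda=\min(\eta,1-\eta)^{1-N}$. The coordinate projectors onto the $S_n$ show that $\eta(\cB)\ge\eta$.

For a query in mode $n$, put $t_m=\tr(X_m)/J$ and $G^0=J^{-1}\bigl(\prod_{m\ne n}t_m\bigr)\Id$. Fix the random bits of the method and simulate it with the answers $G^0$. This produces at most $N(e^{cJ}+1)$ matrices, counting the output, and they do not depend on the $S_n$ or on the signs.

Consider one such matrix, in mode $m$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, the averages of its diagonal over $S_m$ and over $S_m^c$ are within $\xi/(8N)$ of its normalized trace, except with probability $4e^{-c'J}$. Here $c'>0$ depends only on $N,\eta,\xi$. Take $c=c'/2$. For large $J$, with probability at least $0.8$, these estimates hold for all the matrices and the conclusion of Proposition~\ref{prop:mix} holds as well.

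Assume this event. Take a simulated query, and insert any $0\preceq Y\preceq\Id$ in mode $n$. The averages of the diagonal of $Y$ over $S_n$ and $S_n^c$, weighted by $\eta$ and $1-\eta$, add up to $\tr(Y)/J$. Hence $\Psi$ is within $\xi/8$ of $\tr(YG^0)$, and
\[
|\tr Y(G_n-G^0)|\le\xi/4 .
\]
Taking for $Y$ the positive and negative spectral projectors of $G_n-G^0$ gives $\|G_n-G^0\|_{\tr}\le\xi/2$. So all the simulated answers are valid. The output projectors have normalized trace $\eta$, so by the same estimates they retain at most $\eta^N+\xi/4$.

Now answer each query by $G^0$ when this is valid, and exactly otherwise. On the event above, the actual run equals the simulation. Averaging over the random bits and the random tensor yields a fixed $\cB$ as required.

(ii) With $P_m^*$ optimal for $\cB$, we show by induction that the forward pass does not fail and that
\[
\|\cB_n\|^2=h^n+o(1),\qquad\|\cB_n\times_{n+1}P_{n+1}^*\cdots\times_NP_N^*\|^2\ge\eta h^n-o(1).
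\]
Let $C$ and $Q$ be as in the proof of Proposition~\ref{prop:sweep}. Append $I_n$ zero columns to $C$ and extend $Q$ by zero. We can then write $C=G^{1/2}V$ with $G=CC^H$ and $VV^H=\Id$. For the answer $\widetilde G$, put $\widetilde C=\widetilde G^{1/2}V$. The Powers--St{\o}rmer inequality \cite{PS} gives
\[
\|\widetilde C-C\|^2=\|\widetilde G^{1/2}-G^{1/2}\|^2\le\|\widetilde G-G\|_{\tr}\le\xi .
\]
Thus $\|P_n^*\widetilde CQ\|^2\ge(\eta-o(1))\|\widetilde C\|^2$, and $\eta-o(1)\ge h$ for small $\xi$. The algorithm computes the damping matrix of $\widetilde C$. Apply Proposition~\ref{prop:damp} and \eqref{eq:basic} to $\widetilde C$, and replace $\widetilde C$ by $C$ at a cost $o(1)$. This completes the induction. Finally, each of the $N$ backward steps decreases $F_\cB$ by at most $2\xi$.
\end{proof}

\subsection{Polynomial-time algorithms}

For a regular graph on a vertex set $V$, let $H$ be its random-walk matrix. Let $\mu$ be the uniform measure on $V$, let $\E$ be the corresponding mean, and put $\langle f,g\rangle=\E fg$.

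The Small-Set Expansion Hypothesis \cite{RS} is an unproved complexity assumption. Raghavendra, Steurer and Tulsiani \cite[Theorem 3.5]{RST} showed that it is equivalent to a quantitative statement, formulated for regular graphs in \cite[Conjecture 2.19]{APW}. We use only the following consequence.

\medskip\noindent\textbf{(SSE)} \emph{There is $a\in(0,1]$ such that, for every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish between the following two cases for a regular graph.}

\emph{Yes: some $S\subset V$ with $\mu(S)=1/q$ has $\langle1_S,H1_S\rangle\ge1/(2q)$.}

\emph{No: every $S\subset V$ has $\langle1_S,H1_S\rangle\le\mu(S)^{1+a}+\gamma$.}
\medskip

To obtain (SSE), fix the expansion parameter in the cited statement to be a small constant. Its No case then reads $\langle1_S,H1_S\rangle\le\Gamma_\rho(\mu(S))+\gamma$ for a fixed $\rho\in(0,1)$, where $\Gamma_\rho$ is the Gaussian noise stability. Gaussian hypercontractivity gives $\Gamma_\rho(x)\le x^{2/(1+\rho)}$.

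The next proposition yields a gap for the densest subhypergraph problem. Gaps of this kind under the same hypothesis are due to Ghoshal and Lee \cite{GL}. We give a direct proof of the form needed here, in the style of Lov\'asz and Simonovits \cite{LS}.

\begin{proposition}\label{prop:walk}
Let $0<\theta<N$. There are an even integer $t$ and a constant $C_1$, depending only on $a,N,\theta$, with the following property. For every $\delta\in(0,1)$ there is $\gamma>0$ such that, in the No case,
\[
\E\prod_{n=1}^NH^tf_n\le C_1\delta^\theta\qquad\text{for all }f_n:V\to[0,1]\text{ with }\E f_n\le\delta .
\]
\end{proposition}

\begin{proof}
Choose $\beta_0,\beta\in(0,1)$ with $(1-\beta_0)(1+\beta+\dots+\beta^{N-1})\ge\theta$. Put $b=a/(2+a)$, so that $(1-b)(1+a)=1+b$, and define
\[
\beta_{j+1}=\beta_j+b\min(\beta_j,1-\beta_j).
\]
This sequence increases to $1$. Fix an even $t$ with $\beta_t\ge\beta$. Below, $o(1)$ refers to $\gamma\to0$ and is uniform in the graph and the functions.

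We claim that for $0\le j\le t$ and all $f,g:V\to[0,1]$ with $\E f\le\delta$,
\begin{equation}\label{eq:walk}
\langle g,H^jf\rangle\le5^j\delta^{1-\beta_0}(\E g)^{\beta_j}+o(1).
\end{equation}
For $j=0$ this follows from $\langle g,f\rangle\le\min(\delta,\E g)$.

For the induction step, we may assume $x=\E g>0$. Put $s=x^b$ and write $Hg=g_1+sg_2$, where $g_1=\max(Hg-s,0)$ and $g_2=\min(Hg/s,1)$. Both functions take values in $[0,1]$, and $\E g_2\le x^{1-b}$. Let $T=\{g>s\}\cup\{Hg>s\}$. Markov's inequality gives $\mu(T)\le2x^{1-b}$. Since $g\le s+1_T$ and $g_1$ vanishes outside $T$, we have $g_1\le1_T\,H1_T$. Hence
\[
\E g_1\le(2x^{1-b})^{1+a}+\gamma\le4x^{1+b}+\gamma .
\]
As $H$ is symmetric, applying \eqref{eq:walk} to $g_1$ and $g_2$ gives
\[
\langle g,H^{j+1}f\rangle=\langle g_1,H^jf\rangle+s\langle g_2,H^jf\rangle
\le5^j\delta^{1-\beta_0}\bigl(4x^{(1+b)\beta_j}+x^{\beta_j+b(1-\beta_j)}\bigr)+o(1).
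\]
Both exponents are at least $\beta_{j+1}$, and $x\le1$. This proves the claim.

Now put $m_n=\E\prod_{i\le n}H^tf_i$, with $m_0=1$. By \eqref{eq:walk}, $m_n\le5^t\delta^{1-\beta_0}m_{n-1}^{\beta}+o(1)$. Iterating gives $m_N\le5^{tN}\delta^\theta+o(1)$. Take $C_1=5^{tN}+1$ and $\gamma$ small enough.
\end{proof}

\begin{theorem}[Optimality of the exponent]\label{thm:hard}
Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $N\ge3$, $0<\theta<N$ and $c>0$. No randomized polynomial-time algorithm, given a rational tensor $\cB\neq0$ of order $N$ and a core size, always returns with probability at least $2/3$ a core and factors of that size with relative squared error at most $1-c\,\eta(\cB)^\theta$.
\end{theorem}

\begin{proof}
Choose $\theta'\in(\theta,N)$, and take $t$ and $C_1$ from Proposition~\ref{prop:walk} for $\theta'$. Fix $\delta=1/q$ so small that
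\begin{equation}\label{eq:gap}
c\,(2^{-tN-1}\delta)^\theta>(C_1+2)\delta^{\theta'},
\end{equation}
and then fix $\gamma$ as in that proposition.

Given an instance of (SSE), index every mode by $V\times\{1,\dots,m\}$. Put $J=m|V|$ and $r_n=\delta J$, where $m$ is a multiple of $q$. Define the probability distribution
\[
d\bigl((v_1,j_1),\dots,(v_N,j_N)\bigr)=\frac1{m^N|V|}\sum_{v\in V}\prod_{n=1}^NH^t(v,v_n).
\]
It satisfies $\max d\le m^{-N}=|V|^NJ^{-N}$. So Proposition~\ref{prop:mix} applies, with accuracy $\delta^{\theta'}$, for some $m$ polynomial in $|V|$. Let $\cB$ be the resulting random tensor. It has norm one and polynomial size.

In the Yes case, Jensen's inequality for the spectral measure of $H$ gives $\langle1_S,H^t1_S\rangle\ge2^{-t}\delta$, because $t$ is even. Thus $H^t1_S$ has average at least $2^{-t}$ on $S$. For every choice of signs, the coordinate projectors onto $S\times\{1,\dots,m\}$ show that
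\[
\eta(\cB)\ge\E(H^t1_S)^N\ge2^{-tN}\delta .
\]

In the No case, let $P_1,\dots,P_N$ be any projectors of rank $\delta J$. Let $f_n(v)$ be the average of the diagonal of $P_n$ over $\{v\}\times\{1,\dots,m\}$. Then $0\le f_n\le1$, $\E f_n=\delta$, and
\[
\Psi(P_1,\dots,P_N)=\E\prod_nH^tf_n\le C_1\delta^{\theta'} .
\]
So $\eta(\cB)\le(C_1+1)\delta^{\theta'}$ with probability at least $0.9$.

Round the entries of $\cB$ to rationals, finely enough that every retained fraction changes by at most the constant $\min(\delta^{\theta'},2^{-tN-1}\delta)$. This takes polynomial time. Run the supposed algorithm on the rounded tensor and compute its relative squared error. In the Yes case, one minus this error is at least the left side of \eqref{eq:gap} with probability at least $2/3$. In the No case, it is at most the right side with probability at least $0.9$. This decides an NP-hard problem with bounded error in randomized polynomial time, a contradiction.
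\end{proof}

\section{Computational Complexity}\label{sec:comp}

We count arithmetic operations, with the usual cost for a matrix SVD. As in \cite{WY}, we assume $I_n\le I/I_n$ for all $n$.

First consider the quadratic program in Definition~\ref{def:damp}. It is feasible exactly when $\sum_{i\le\min(r,s)}\lambda_i\ge h\|C\|^2$. Its constraints are linear, so the Karush--Kuhn--Tucker conditions apply and give
\[
x_i=\min\{1,\max\{0,\alpha-t/\lambda_i\}\}\qquad\text{for some }\alpha\in\mathbb R,\ t\ge0 .
\]
Hence $x$ is nonincreasing. There are $O(s^2)$ possibilities for the numbers of leading ones and trailing zeros, and the constraint $\sum_ix_i\le r$ is either active or not. In each case the minimizer on the corresponding affine subspace is found in $O(s)$ operations, from a linear system for at most two multipliers. The best feasible candidate is $x$. The total $O(s^3)$ is dominated by the cost of the SVD.

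One call of Algorithm~\ref{alg:sweep} uses $2N$ SVDs and $O(N^2)$ mode products, and costs $O(NI\sum_nI_n)$. Applying $L$ and $L^{-1}$ costs $O(p^2I)$. Algorithm~\ref{alg:main} therefore requires
\[
O\Bigl(p^2I+\ell\,pNI\sum_{n=1}^NI_n\Bigr),\qquad\ell=O\Bigl(\log\frac{N(1+\ln I)}\tau\Bigr),
\]
operations. This is $O(N\ell)$ times the operation count of tr-Hot-SVD.

\section{A Numerical Example}\label{sec:num}

The following computation is exact. Take the tensor $\cT$ of Proposition~\ref{prop:bad} with $N=3$ and $M=2$. It has size $5\times5\times8$ and energy $7/2$, and the core size is $(3,3,4)$. The squared singular values of its unfoldings are
\[
\bigl(1,\tfrac34,\tfrac34,\tfrac12,\tfrac12\bigr)\ \text{in modes 1 and 2},\qquad
\bigl(\tfrac12,\tfrac12,\tfrac12,\tfrac12,\tfrac38,\tfrac38,\tfrac38,\tfrac38\bigr)\ \text{in mode 3}.
\]
The third mode shows that at most energy $2$ can be retained, and $\cT_1+\cT_2$ attains this. Thus $\eta=4/7$ and $\varepsilon=3/7$, so Theorem~\ref{thm:old} is vacuous. Tr-Hot-SVD has relative squared error $1$. Seq-tr-Hot-SVD retains energy $\frac12+3\cdot\frac38=\frac{13}8$, so its relative squared error is $15/28$.

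Now run Algorithm~\ref{alg:sweep} with $h=4/7$. In modes 1 and 2 the constant vector $x_i=4/7$ is feasible, since $5\cdot\frac47\le3$, and it is optimal by the Cauchy--Schwarz inequality. So $X_1=X_2=\frac47\Id$, and no direction is discarded yet. In mode 3 the only feasible $x$ selects the four indices $c_{n,i}$. The backward pass keeps these four indices, and then keeps $\circ,a_1,a_2$ in modes 2 and 1. The output is $\cT_1+\cT_2$, with the optimal relative squared error $3/7$.

\section{Conclusions}\label{sec:con}

For transforms with orthogonal rows, damping the singular values before truncation improves the Hot-SVD error bound from $N\varepsilon$ to $1-(1-\varepsilon)^{N+\tau}$, at the same core size and in polynomial time. For $N\ge3$, the limiting curve is optimal among Gram methods with subexponentially many perturbed queries. Its exponent is optimal among polynomial-time algorithms, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The latter result uses tensors with small $\eta$. It leaves open whether a polynomial-time algorithm outside the Gram model can beat $\eta^N$ at a fixed intermediate value of $\eta$. The performance of the damped Hot-SVD on real data also remains to be studied.

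\end{document}
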